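# A Short Proof of the Simpler Exchange Axioms for M♮-concave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Murota and Shioura proved that a function on the integer lattice with nonempty effective domain is M♮-concave exactly when it has two exchange properties, one for points with different component sums and one for points with equal sums. We give a short, self-contained proof. It consists of one addition of four inequalities and one maximization over a finite box, and it needs neither the local exchange theorem nor any lemma on the effective domain. The same method shows that the first property alone suffices if any two points of the domain with equal sums have a common lower bound or a common upper bound in the domain.

**Keywords** discrete convex analysis · M♮-concave function · exchange property · generalized polymatroid

**Mathematics Subject Classification** 90C27 · 52B40

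## 1 Introduction and Results

M♮-concave functions, introduced by Murota–Shioura [8], are among the basic objects of discrete convex analysis [6]. They are used in discrete optimization and also in economics, where M♮-concave set functions appear as gross substitutes valuations [2]. This paper gives a short proof of a known simplification of their defining axiom.

Let $N=\{1,\dots,n\}$, and let $\chi_i$ be the unit vector of $i\in N$. For $x\in\mathbb Z^n$ we write $x(N)=\sum_{i\in N}x(i)$, and we denote by $\mathrm{supp}^+(x)$ and $\mathrm{supp}^-(x)$ the sets of $i\in N$ with $x(i)>0$ and $x(i)<0$, respectively. The effective domain of $f:\mathbb Z^n\to\mathbb R\cup\{-\infty\}$ is $\mathrm{dom}\,f=\{x\mid f(x)>-\infty\}$. A maximum over the empty set is $-\infty$.

We call $f$ *M♮-concave* when $\mathrm{dom}\,f\neq\emptyset$ and the following axiom holds.

**(M♮-EXC)** For all $x,y\in\mathbb Z^n$ and $i\in\mathrm{supp}^+(x-y)$,
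$$f(x)+f(y)\le\max\Big[f(x-\chi_i)+f(y+\chi_i),\ \max_{j\in\mathrm{supp}^-(x-y)}\{f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j)\}\Big].$$

Murota–Shioura [10] separated the two kinds of exchange in this axiom according to the component sums.

**(P1)** For all $x,y\in\mathbb Z^n$ with $x(N)<y(N)$,
$$f(x)+f(y)\le\max_{j\in\mathrm{supp}^-(x-y)}\{f(x+\chi_j)+f(y-\chi_j)\}.$$

**(P2)** For all $x,y\in\mathbb Z^n$ with $x(N)=y(N)$ and all $i\in\mathrm{supp}^+(x-y)$,
$$f(x)+f(y)\le\max_{j\in\mathrm{supp}^-(x-y)}\{f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j)\}.$$

**Theorem 1.1** ([10, Th. 1.1]) *Let $f:\mathbb Z^n\to\mathbb R\cup\{-\infty\}$ have nonempty effective domain. Then $f$ is M♮-concave exactly when both* (P1) *and* (P2) *hold.*

The proof in [10] passes through three local exchange inequalities, two lemmas on the effective domain, and five arguments by minimal counterexample. Murota's later account [7] treats set functions with four such arguments. Theorem 1.1 can also be deduced from two earlier results: the correspondence between M♮-concave and M-concave functions [8, Th. 4.2], and the weak exchange axiom for M-concave functions [5], [6, Th. 6.5]. The work then lies in those results, and the standard proof of the second again goes through local exchange.

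Our proof quotes no result and uses a single minimal counterexample $(x,y)$. The main observation is that, after a suitable linear function is added to $f$, no point of the box spanned by $x$ and $y$ other than $x$ and $y$ can be a maximizer on that box. This replaces the passage from local to global exchange. Remark 2.3 records which ingredients come from earlier work.

The same observation gives the second theorem of [10] under a slightly weaker assumption.

**Theorem 1.2** *Let $f:\mathbb Z^n\to\mathbb R\cup\{-\infty\}$ have nonempty effective domain. Assume that any $x,y\in\mathrm{dom}\,f$ with $x(N)=y(N)$ have a common lower bound or a common upper bound in $\mathrm{dom}\,f$, in the componentwise order. Then $f$ is M♮-concave exactly when* (P1) *holds.*

The assumption in [10, Th. 1.2] is that all pairs have a common lower bound, as in an integral polymatroid, or that all pairs have a common upper bound. The domain $\{0,1\}^3\setminus\{(0,0,0),(1,1,1)\}$ meets our assumption but neither of these. The versions of both theorems for set functions are the special cases with $\mathrm{dom}\,f\subseteq\{0,1\}^n$.

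## 2 Proof of Theorem 1.1

We place both (M♮-EXC) and the pair (P1), (P2) between a strong and a weak exchange property, and then show that the weak one implies the strong one.

Put $V=N\cup\{0\}$ and $\chi_0=\mathbf 0$, and write $x(0)=-x(N)$ for $x\in\mathbb Z^n$. For distinct $i,j\in V$, passing from $x$ to $x-\chi_i+\chi_j$ then lowers $x(i)$ by one, raises $x(j)$ by one, and leaves $x(k)$ unchanged for all other $k\in V$. Define
$$I(x,y)=\{k\in V\mid x(k)>y(k)\},\qquad J(x,y)=\{k\in V\mid x(k)<y(k)\}.$$
Thus $I(x,y)$ is $\mathrm{supp}^+(x-y)$, with $0$ added if $x(N)<y(N)$. Likewise $J(x,y)$ is $\mathrm{supp}^-(x-y)$, with $0$ added if $x(N)>y(N)$.

For $x,y\in\mathrm{dom}\,f$, an *exchange for $(x,y)$* is a pair $(i,j)\in I(x,y)\times J(x,y)$ such that
$$f(x)+f(y)\le f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j).\tag{2.1}$$
In this case $(j,i)$ is an exchange for $(y,x)$. The weak and the strong property are as follows.

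**(W)** For all distinct $x,y\in\mathrm{dom}\,f$, there is an exchange for $(x,y)$.

**(S)** For all $x,y\in\mathrm{dom}\,f$ and $i\in I(x,y)$, there is $j$ such that $(i,j)$ is an exchange for $(x,y)$.

**Theorem 2.1** *If $f:\mathbb Z^n\to\mathbb R\cup\{-\infty\}$ has nonempty effective domain, then the following four conditions on $f$ are equivalent:*

(i) (M♮-EXC);  (ii) (P1) *and* (P2);  (iii) (W);  (iv) (S).

Theorem 1.1 is the equivalence of (i) and (ii). The plan is
$$\text{(iv)}\longrightarrow\text{(i)}\overset{\text{Sec. 2.1}}{\Longrightarrow}\text{(iii)},\qquad \text{(iv)}\longrightarrow\text{(ii)}\longrightarrow\text{(iii)},\qquad \text{(iii)}\overset{\text{Sec. 2.2}}{\Longrightarrow}\text{(iv)}.$$

The single arrows come directly from the definitions, since the inequalities in (i) and (ii) are trivial unless $x,y\in\mathrm{dom}\,f$. Property (S) gives (M♮-EXC) when $i\in N$, gives (P1) when $i=0$, and gives (P2) when $x(N)=y(N)$. To obtain (W) from (ii), assume $x(N)\le y(N)$ by symmetry. If $x(N)<y(N)$, then (P1) provides an exchange $(0,j)$. Otherwise $\mathrm{supp}^+(x-y)\ne\emptyset$ because $x\ne y$, and (P2) provides an exchange.

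### 2.1 Proof of "(i) ⟹ (iii)" in Theorem 2.1

Suppose that distinct $x,y\in\mathrm{dom}\,f$ have no exchange. By symmetry assume $x(N)\ge y(N)$, and take $i\in\mathrm{supp}^+(x-y)$. The second alternative in (M♮-EXC) would be an exchange, so
$$f(x)+f(y)\le f(x-\chi_i)+f(y+\chi_i).\tag{2.2}$$
Since $(i,0)$ is not an exchange, we must have $x(N)=y(N)$. Hence there is some $j\in\mathrm{supp}^-(x-y)$, and the same reasoning for $(y,x,j)$ gives
$$f(x)+f(y)\le f(x+\chi_j)+f(y-\chi_j).\tag{2.3}$$

Now apply (M♮-EXC), with the index $i$, to the pairs $(x+\chi_j,\,x-\chi_i)$ and $(y+\chi_i,\,y-\chi_j)$. Both have difference $\chi_i+\chi_j$, whose negative support is empty. Therefore
$$f(x+\chi_j)+f(x-\chi_i)\le f(x)+f(x-\chi_i+\chi_j),\tag{2.4}$$
$$f(y+\chi_i)+f(y-\chi_j)\le f(y)+f(y+\chi_i-\chi_j).\tag{2.5}$$
All terms in (2.2)–(2.5) are finite, and the sum of these four inequalities reduces to (2.1). So $(i,j)$ is an exchange, a contradiction. □

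### 2.2 Proof of "(iii) ⟹ (iv)" in Theorem 2.1

For $p\in\mathbb R^V$ let $f_p(z)=f(z)+\sum_{k\in V}p(k)z(k)$. The added term is linear in $z$, so (2.1) holds for $f_p$ if and only if it holds for $f$.

**Lemma 2.2** *If $f:\mathbb Z^n\to\mathbb R\cup\{-\infty\}$ violates* (S)*, then there are distinct $x,y\in\mathrm{dom}\,f$ and $p\in\mathbb R^V$ such that, for all $k\in I(x,y)$ and $l\in J(x,y)$,*
$$f_p(x-\chi_k+\chi_l)<f_p(x),\qquad f_p(y+\chi_k-\chi_l)<f_p(y).\tag{2.6}$$

*Proof* Among the triples $(x,y,i)$ for which (S) fails, choose one that minimizes
$$d(x,y)=\sum_{k\in V}|x(k)-y(k)|.$$
Write $I=I(x,y)$ and $J=J(x,y)$. For each $j\in J$, inequality (2.1) fails, so there is a real number $p(j)$ with
$$f(y+\chi_i-\chi_j)-f(y)<p(j)<f(x)-f(x-\chi_i+\chi_j),$$
where the left end may be $-\infty$ and the right end may be $+\infty$. Set the other components of $p$, including $p(i)$, to zero. Then
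$$f_p(x-\chi_i+\chi_j)<f_p(x),\qquad f_p(y+\chi_i-\chi_j)<f_p(y)\qquad(j\in J).\tag{2.7}$$
Consider the finite box
$$B=\{z\in\mathbb Z^n\mid \min\{x(k),y(k)\}\le z(k)\le\max\{x(k),y(k)\}\ \text{ for all }k\in V\}.$$

**Claim:** Let $z\in B\cap\mathrm{dom}\,f$ with $z\ne x,y$. If $z(i)<x(i)$, then for some $j\in J$ the point $z+\chi_i-\chi_j$ lies in $B$ and has a larger $f_p$-value than $z$. If $z(i)>y(i)$, the same is true of $z-\chi_i+\chi_j$ for some $j\in J$.

(Proof of Claim) Suppose $z(i)<x(i)$. Since $d(x,z)<d(x,y)$, minimality gives $j\in J(x,z)\subseteq J$ with
$$f_p(x)+f_p(z)\le f_p(x-\chi_i+\chi_j)+f_p(z+\chi_i-\chi_j).$$
By (2.7), this forces $f_p(z+\chi_i-\chi_j)>f_p(z)$. The new point lies in $B$, because both changed components move one unit towards $x$. If $z(i)>y(i)$, minimality likewise gives $j\in J(z,y)\subseteq J$ with
$$f_p(z)+f_p(y)\le f_p(z-\chi_i+\chi_j)+f_p(y+\chi_i-\chi_j).$$
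Then $f_p(z-\chi_i+\chi_j)>f_p(z)$ by (2.7), and this step moves towards $y$. The Claim follows.

Since $x(i)>y(i)$, every such $z$ falls under at least one of the two cases. Hence only $x$ and $y$ can maximize $f_p$ on $B$.

If $I=\{i\}$, then (2.7) is already (2.6). Otherwise take $h\in I\setminus\{i\}$ and reset $p(h)$ so that $f_p(x)=f_p(y)$, which is possible because $x(h)\neq y(h)$. This preserves (2.7), and hence the Claim. The maximizers of $f_p$ on $B$ are now exactly $x$ and $y$. For $k\in I$ and $l\in J$, the points $x-\chi_k+\chi_l$ and $y+\chi_k-\chi_l$ lie in $B$. They differ from both $x$ and $y$, because $|I|\ge2$ rules out $x-y=\chi_k-\chi_l$. This gives (2.6). □

Adding the two inequalities in (2.6) shows that there is no exchange for $(x,y)$. So a function that violates (S) also violates (W). Theorems 2.1 and 1.1 are proved.

**Remark 2.3** The extra component $x(0)$ comes from the original definition of M♮-concavity [8]. Linear perturbation of a minimal counterexample is the device used in proofs of the local exchange theorem [4, 6, 10]. Exchanging between a given point and an optimizer is the idea behind Shioura's minimizer cut theorem [11]. The summation in Section 2.1 is in the spirit of [10, Sec. 2.1], where eight inequalities are added to obtain a local exchange property.

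The statement of Lemma 2.2 is also known, as a characterization of M-concavity by weak quasi M-concavity of all linear perturbations [9], [6, Sec. 6.14]. Our contribution is its direct proof. The arguments in [7, 10] make one of the two inequalities in (2.7) an equality, and then use local exchange to construct a smaller counterexample. Making both inequalities strict allows minimality to be applied from either end of the box, so no smaller counterexample has to be constructed. □

## 3 Proof of Theorem 1.2

The necessity of (P1) is part of Theorem 1.1. For sufficiency, suppose that (P1) holds but (S) fails. Take $x,y,p$ from Lemma 2.2 and put $g=f_p$, which also satisfies (P1). As there is no exchange for $(x,y)$, property (P1) forces $x(N)=y(N)$. Hence the index sets in (2.6) are $I=\mathrm{supp}^+(x-y)$ and $J=\mathrm{supp}^-(x-y)$.

Replacing $g(z),x,y$ by $g(-z),-y,-x$ preserves (P1) and (2.6). We may therefore assume that $x$ and $y$ have a common lower bound $w\in\mathrm{dom}\,g$, and we choose one with $w(N)$ maximum. Since $x$ and $y$ are distinct and have equal sums, $w(N)<x(N)$. By (P1), there is $k\in N$ with $w(k)<x(k)$ such that $w+\chi_k$ and $x-\chi_k$ lie in $\mathrm{dom}\,g$. Maximality gives $w+\chi_k\not\le y$, so $y(k)=w(k)<x(k)$ and $k\in I$.

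Choose $i\in I$ to maximize $g(x-\chi_i)$; by the preceding paragraph, this value is finite. Applying (P1) to $(x-\chi_i,y)$ gives $j\in J$, and applying it next to $(y-\chi_j,x)$ gives $h\in I$, with
$$g(x-\chi_i)+g(y)\le g(x-\chi_i+\chi_j)+g(y-\chi_j),$$
$$g(y-\chi_j)+g(x)\le g(y+\chi_h-\chi_j)+g(x-\chi_h).$$
All terms are finite, and $g(x-\chi_h)\le g(x-\chi_i)$ by the choice of $i$. Adding the two inequalities, we obtain
$$g(x)+g(y)\le g(x-\chi_i+\chi_j)+g(y+\chi_h-\chi_j),$$
which contradicts (2.6). Thus (S) holds, and $f$ is M♮-concave. □

## 4 Concluding Remarks

### 4.1 Relation to M-concave Functions

Property (S) says that $f$, regarded as a function on the hyperplane $\sum_{k\in V}x(k)=0$ in $\mathbb Z^V$, is M-concave. Property (W) is the weak exchange axiom on that hyperplane. Section 2 therefore also reproves the correspondence [8, Th. 4.2] and the equivalence of the weak and strong axioms there. The auxiliary properties (P3) and (P4) of [10] are the cases of (S) in which $i\in N$ and $x(N)<y(N)$ or $x(N)>y(N)$, respectively.

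Geometrically, when $|I|\geq2$ the proof of Lemma 2.2 exhibits an edge, parallel to no $\chi_k-\chi_l$, in the subdivision induced by $f$ on $B$. This is the obstruction familiar from the description of matroid polytopes by Gelfand–Goresky–MacPherson–Serganova [3]. For set systems without values, Calvert–Dermenjian–Fink–Smith [1] give related arguments with opposite vertices of a cube.

### 4.2 Local Exchange as a Consequence

The local characterization was not used above, but it follows quickly from the Claim in Lemma 2.2. A set is called *M♮-convex* if its indicator function, equal to $0$ on the set and $-\infty$ elsewhere, is M♮-concave. The case $d(x,y)=4$ of (S), written in the original coordinates, consists of the three local inequalities of [10].

**Proposition 4.1** ([10, Th. 4.2]; see also [4]) *If $\mathrm{dom}\,f$ is M♮-convex and* (S) *holds whenever $d(x,y)=4$, then $f$ is M♮-concave.*

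*Proof* Suppose that (S) fails, and use the notation of the proof of Lemma 2.2. The distance $d$ is even and (S) is trivial at distance $2$, so $d(x,y)\ge6$. That is, $\sum_{k\in I}(x(k)-y(k))\ge3$. By Theorem 2.1 for the indicator function, each $k\in I$ has some $l\in J$ such that $u_k=x-\chi_k+\chi_l\in\mathrm{dom}\,f$. This point lies in $B\setminus\{x,y\}$.

If $x(i)-y(i)=1$, take $k\in I\setminus\{i\}$ and consider the points of $B$ that agree with $u_k$ on $I\setminus\{i\}$. This set contains neither $x$ nor $y$, and the steps in the Claim do not leave it. A maximizer of $f_p$ on it therefore contradicts the Claim.

If $x(i)-y(i)\ge2$, let $z$ maximize $f_p$ on $B\setminus\{x,y\}$. When $z(i)<x(i)$, the first step in the Claim must end at $x$, so $z(i)=x(i)-1>y(i)$. When $z(i)>y(i)$, the second step must end at $y$, so $z(i)=y(i)+1<x(i)$. Hence both cases occur, and $d(x,y)=4$, a contradiction. □

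## References

1. Calvert, K., Dermenjian, A., Fink, A., Smith, B.: Characterisations of strong Δ-matroids. arXiv:2607.02419 (2026)
2. Fujishige, S., Yang, Z.: A note on Kelso and Crawford's gross substitutes condition. Math. Oper. Res. **28**, 463–469 (2003)
3. Gelfand, I.M., Goresky, R.M., MacPherson, R.D., Serganova, V.V.: Combinatorial geometries, convex polyhedra, and Schubert cells. Adv. Math. **63**, 301–316 (1987)
4. Murota, K.: Convexity and Steinitz's exchange property. Adv. Math. **124**, 272–311 (1996)
5. Murota, K.: On exchange axioms for valuated matroids and valuated delta-matroids. Combinatorica **16**, 591–596 (1996)
6. Murota, K.: Discrete Convex Analysis. SIAM, Philadelphia (2003)
7. Murota, K.: Exchange properties of M♮-concave set functions and valuated matroids. arXiv:2105.14228 (2021)
8. Murota, K., Shioura, A.: M-convex function on generalized polymatroid. Math. Oper. Res. **24**, 95–105 (1999)
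9. Murota, K., Shioura, A.: Quasi M-convex and L-convex functions: quasiconvexity in discrete optimization. Discrete Appl. Math. **131**, 467–494 (2003)
10. Murota, K., Shioura, A.: Simpler exchange axioms for M-concave functions on generalized polymatroids. Working Paper 2017-4, Department of Industrial Engineering and Economics, Tokyo Institute of Technology (2017); Japan J. Indust. Appl. Math. **35**, 235–259 (2018). Our citations follow the numbering of the working paper.
11. Shioura, A.: Minimization of an M-convex function. Discrete Appl. Math. **84**, 215–220 (1998)
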